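# Limit Laws for Sequential Randomized Algorithms in Semialgebraic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential randomized algorithms for uncertain convex optimization solve scenario problems of increasing size until a candidate passes a validation test. We ask whether the exit iteration has a limiting distribution as the accuracy parameter tends to zero. We prove that it does for every feasible problem with semialgebraic data and a compact design set. This includes linear matrix inequalities depending rationally on parameters that are uniform in a box. No smoothness or nondegeneracy is required, and constraints may be discarded. The main step is that $N$ times the probability of violation of the $N$-sample solution converges in distribution. For nondegenerate problems we determine all possible limits, and show that the classical binomial formula is asymptotically exact conditionally on the number of support constraints. Convergence can fail for a linear program with a $C^\infty$ density.

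## I. Introduction

The scenario approach replaces an uncertain convex constraint by $N$ randomly sampled instances of it [1]. Its guarantees are expressed through the number $n$ of design variables. They are exact for fully supported problems, in which $n$ of the samples are always needed to determine the solution [2]. Many problems behave much better than this worst case.

Chamanbaz, Dabbene, Tempo, Venkataramanan and Wang [3] exploit this with two algorithms that alternate between reduced-size scenario problems and validation tests. They examine the exit iteration by simulation. In their hard disk drive example, with 153 design variables and nine uncertain parameters, the first algorithm stops on average after three to six of the 20 or 30 permitted iterations.

This raises a question. Do such statistics settle down as the accuracy $\varepsilon$ tends to zero, or can a fixed problem keep alternating between easy and hard?

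Existing results do not decide this. Calafiore [4] finds the running-time distribution of a related repetitive scheme for fully supported problems, and bounds it otherwise. The wait-and-judge theory [5], [6] relates the violation to the observed number of support constraints, but does not say how that number evolves with $N$. Without further information, no useful guarantee conditional on that number is possible [7], [8]. Recently, Calafiore [8] expressed the conditional law through the distributions of the support count at all larger sample sizes. This gives a beta law when those distributions are assumed not to vary. Poisson limit theorems for sampled programs, such as [9], [10], assume a suitable local scaling at the optimum.

This paper makes three contributions.

1. For semialgebraic, and more generally subanalytic, problems, the rescaled violation and the exit iterations of both algorithms of [3] converge in distribution.
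2. For nondegenerate problems in this class, the stability assumed in [8] always holds in the limit, and we characterize the limits that occur.
3. Smoothness of the density cannot replace our assumption on it.

The proof uses no local description of the optimum. It therefore covers repeated eigenvalues, continua of worst-case parameters, and variables that converge at different speeds. We recover the scenario solution from a number of samples that stays bounded as $N$ grows, and then generate those samples as functions of $N$ that cannot oscillate.

Section II gives the setting, Section III the results, and Section IV returns to the disk drive example. Proofs are in the appendices.

## II. Problem Formulation and Preliminaries

Consider the problem

$$\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad f(\theta,q)\le0\ \text{ for all }q\in\mathbb Q,\tag{1}$$

where $\Theta\subset\mathbb R^n$ and $q\in\mathbb Q\subset\mathbb R^{n_q}$ is random with density $\rho$. The violation set and the probability of violation of $\theta$ are

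$$W(\theta)\doteq\{q\in\mathbb Q:f(\theta,q)>0\},\qquad V(\theta)\doteq\int_{W(\theta)}\rho(q)\,dq .$$

We say that $\theta$ *violates* $q$ if $q\in W(\theta)$.

**Assumption 1 (Convexity and Feasibility).** The set $\Theta$ is compact and convex, each $f(\cdot,q)$ is convex and continuous on $\Theta$, and (1) has a feasible point $\theta^\circ$.

### A. Scenario Solutions

Write $\theta\prec\theta'$ if $(c^T\theta,\theta_1,\dots,\theta_n)$ lexicographically precedes the corresponding vector of $\theta'$. Every nonempty compact set has a least element in this order.

For a finite family $Z$ of samples and an integer $r\ge0$, let $\theta_r(Z)$ be the least $\theta\in\Theta$ that violates at most $r$ members of $Z$. This is the scenario solution with $r$ optimally discarded constraints, with ties broken lexicographically. When $Z$ consists of $N$ i.i.d. samples we denote it by $\hat\theta_{N,r}$, and we put $\hat\theta_N\doteq\hat\theta_{N,0}$.

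**Definition 1 (Support Constraints).** A member of $Z$ is a *support constraint* if removing it changes $\theta_0(Z)$. The number of support constraints among $N$ i.i.d. samples is $s_N$. The problem is *nondegenerate* if, for every $N$, the support constraints alone almost surely yield $\hat\theta_N$.

### B. Subanalytic Data

A set is *subanalytic* (we always mean globally subanalytic) if it is described by a finite formula built from real polynomials, analytic functions restricted to compact boxes, inequalities, Boolean operations and quantifiers over real variables. It is *definable* if the unrestricted exponential function is also allowed. A function has either property when its graph does. Semialgebraic sets and functions, including the largest eigenvalue of a symmetric matrix, are subanalytic.

**Assumption 2 (Subanalytic Data).** The sets $\Theta,\mathbb Q$ and the function $f$ are subanalytic. For every $\eta\in(0,1)$ there is a subanalytic function $\rho_\eta$ with $(1-\eta)\rho\le\rho_\eta\le\rho$.

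The condition on $\rho$ holds for every subanalytic density. If $\mathbb Q$ is compact, the Weierstrass theorem shows that it also holds for every continuous, strictly positive density on $\mathbb Q$.

We use two published results.

**Lemma 1 (O-minimality [12], [13]).** Every definable subset of $\mathbb R$ is a finite union of points and intervals. Every definable subset of $\mathbb R^d$ is Borel.

**Lemma 2 (Parametric Integrals [14]).** Let $h(a,x)\ge0$ be subanalytic. The set of $a$ for which $\int h(a,x)\,dx$ is finite is subanalytic. On that set the integral is a polynomial in subanalytic functions of $a$ and their logarithms, and hence is definable.

In [14] this is stated for volumes of fibres. The form above follows by taking the region under the graph of $h$.

### C. The Sequential Algorithms

Fix $\delta\in(0,1)$ and an integer $k_t>1$. In the algorithms of [3], $N$ is the least integer satisfying

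$$\binom{r+n-1}{r}\sum_{i=0}^{r+n-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}\le\frac\delta2 .\tag{2}$$

Iteration $k$ draws $N_k=\lceil Nk/k_t\rceil$ fresh samples and computes $\hat\theta_{N_k,r_k}$, where $r_k=\lfloor rk/k_t\rfloor$. These roundings satisfy the requirements of [3]. If $k=k_t$, the candidate is returned. Otherwise it is tested on $M_k$ fresh samples and returned if it passes.

*Algorithm 1 (Full Constraint Satisfaction).* Here $r=0$ and $M_k=\lceil\mu_k/\ln\frac1{1-\varepsilon}\rceil$, where, for a fixed $\alpha>0$,

$$\mu_k\doteq\alpha\ln k+\ln\sum_{j=1}^{k_t-1}j^{-\alpha}+\ln\frac2\delta .$$

The candidate passes if it violates no validation sample.

*Algorithm 2 (Partial Constraint Satisfaction).* Here $r\ge0$ is fixed, and

$$\beta_v=\max\Big\{1,\frac{\ln(1/\delta)}{4\varepsilon k_t\ln(2k_t/\delta)}\Big\},\qquad M_k=\Big\lceil\frac{2k\beta_v}{\varepsilon}\ln\frac{2k_t}\delta\Big\rceil .$$

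The candidate passes if the fraction of validation samples that it violates is at most $(1-(k\beta_v)^{-1/2})\varepsilon$.

Let $K$ denote the exit iteration. Define $\nu>0$ and $\nu_k$ by

$$\binom{r+n-1}{r}\sum_{i=0}^{r+n-1}e^{-\nu}\frac{\nu^i}{i!}=\frac\delta2,\qquad \nu_k\doteq\frac{\nu k}{k_t}.\tag{3}$$

## III. Limit Laws

### A. Probability of Violation

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $r\ge0$. As $N\to\infty$:

1. $\Pr\{(N,\hat\theta_{N,r})\in D\}$ converges for every definable set $D\subset\mathbb R\times\mathbb R^n$.
2. $N\,V(\hat\theta_{N,r})$ converges in distribution to a finite random variable $X_r$, which has no atom in $(0,\infty)$.

*Proof:* See Appendix A.

**Remark 1.** Lemma 2 cannot be applied to these probabilities directly. They are integrals whose dimension grows with $N$. Moreover, $V$ may contain logarithms, so its level sets need not be subanalytic.

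### B. Termination of the Algorithms

**Theorem 2.** Let Assumptions 1 and 2 hold. As $\varepsilon\to0$ with the other parameters fixed,

$$\Pr\{K=k\}\to p_k\prod_{j<k}(1-p_j),\qquad k=1,\dots,k_t.\tag{4}$$

Here $p_{k_t}=1$ and, for $k<k_t$,

$$p_k=\begin{cases}\mathbb E\,e^{-\mu_kX_0/\nu_k}&\text{for Algorithm 1},\\ \Pr\{X_{r_k}\le\nu_k\}&\text{for Algorithm 2}.\end{cases}$$

*Proof:* See Appendix B.

Since $\varepsilon N_k\to\nu_k$, the rescaled total number of design samples $\varepsilon\sum_{k\le K}N_k$ also converges in distribution.

### C. Nondegenerate Problems

For nondegenerate problems, the law of $X_0$ is described by finitely many numbers.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let the problem be nondegenerate.

1. The limits $\pi_s\doteq\lim_{N\to\infty}\Pr\{s_N=s\}$, $0\le s\le n$, exist, and $\mathbb E\,e^{-tX_0}=\sum_s\pi_s(1+t)^{-s}$ for $t\ge0$. In particular, for Algorithm 1 and $k<k_t$,
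$$p_k=\sum_{s=0}^n\pi_s\Big(\frac{\nu_k}{\nu_k+\mu_k}\Big)^s.\tag{5}$$
2. If $s\ge1$ and $\pi_s>0$, then
$$\sup_{\varepsilon\in(0,1)}\Big|\Pr\{V(\hat\theta_N)>\varepsilon\mid s_N=s\}-\sum_{i=0}^{s-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}\Big|\to0 .$$
3. The distributions $\pi$ that occur are exactly the point mass at $0$ and all distributions on $\{1,\dots,n\}$. Each is attained by a linear program whose coefficients are polynomials in a parameter that is uniform on $[0,1]^n$.

*Proof:* See Appendix C.

**Remark 2.** Part 2 says that the formula of [2], with $n$ replaced by the observed number of support constraints, is asymptotically exact. This is consistent with the impossibility results of [7], [8], because the convergence is not uniform over problems. The condition $\pi_s>0$ is needed, as the example in [8, Section 5.3] shows.

**Remark 3.** Degenerate problems can have other limits. Minimize $-3\theta_1-\theta_2+\frac12(\theta_1+\theta_3)^2$ over $[0,1]^3$ subject to $\theta_1\le q_1$ and $\theta_2\le q_2\theta_3$, with $q$ uniform on $[0,1]^2$. A bounded epigraph variable puts this in the form (1).

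If $m_i$ is the least sampled value of $q_i$, the solution is $\theta_1=m_1$, $\theta_3=(m_2-m_1)^+$, $\theta_2=m_2\theta_3$. Hence $X_0=E_1+E_2\mathbf 1\{E_2>E_1\}$ with independent standard exponentials $E_1,E_2$. Its Laplace transform is

$$\frac1{1+t}-\frac1{2+t}+\frac1{2(1+t)^2},$$

which is not of the form in part 1.

### D. Failure of Convergence for a Smooth Density

**Theorem 4.** Let $n\ge2$. Consider maximizing $\sum_i\theta_i$ over $[0,1]^n$ subject to $\theta_i\le q_i$ for all $i$. There is a $C^\infty$ density on $\mathbb R^n$, supported in $[0,1]^n$, for which $s_N$ tends in probability to $1$ along one subsequence and to $n$ along another. For Algorithm 1, $\Pr\{K=1\}$ has both $z$ and $z^n$ as limit points as $\varepsilon\to0$, where $z=\nu_1/(\nu_1+\mu_1)\in(0,1)$.

*Proof:* See Appendix D.

By Theorem 2, such a density must vanish somewhere on the cube.

## IV. Application to Hard Disk Drive Servo Design

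The example of [3] is an $\mathcal H_\infty$ design expressed by linear matrix inequalities $F(\theta,q)\preceq0$, with nine parameters uniform in a box. If the coefficients of $F$ are rational without poles on the box, or analytic on it, then $f=\lambda_{\max}(F)$ is subanalytic. Theorems 1 and 2 therefore apply to any feasible formulation of this kind whose variables are confined to a box or a ball. Nothing has to be verified about the worst-case plants or the eigenvalues at the optimum.

For illustration, we evaluated (4) and (5) with $\pi$ concentrated at $s=5$. We replaced $\nu_k/\mu_k$ by $Nk/(k_tM)$, where $N$ is the scenario bound in [3, Table III] and $M$ is the mean validation size in [3, Table I].

| $\varepsilon$ | Mean (s.d.) of $K$ reported in [3] | From (4) and (5) |
|---|---|---|
| 0.2 | 3.54 (1.5) | 3.3 (1.5) |
| 0.1 | 4.42 (1.81) | 4.3 (1.9) |
| 0.05 | 5.96 (2.21) | 6.6 (2.7) |

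The reported runs thus resemble those of a problem with about five support constraints, although there are 153 variables. This is only a one-parameter fit at moderate $\varepsilon$. It does not establish nondegeneracy or identify the limit law of the example.

## V. Conclusions

For convex problems with subanalytic data, the rescaled violation and the exit iterations of the algorithms of [3] have limit laws. For nondegenerate problems without discarding, these laws are determined by one distribution on the number of support constraints. The proof gives no rate of convergence, and it does not cover untruncated Gaussian uncertainty. Both questions are left open.

## Appendix A: Proof of Theorem 1

Extend $f$ and $\rho$ by zero for $q\notin\mathbb Q$, and put $b\doteq n+n^2+\dots+n^{r+1}$. We start with three auxiliary lemmas. The first is a standard consequence of Helly's theorem (compare [16]), and the second uses the exchangeability argument of [1].

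**Lemma 3.** Every finite family $Z$ has a subfamily $B$, with $|B|\le b$, such that every $\theta\in\Theta$ with $\theta\prec\theta_r(Z)$ violates at least $r+1$ members of $B$. Consequently, $\theta_r(Z')=\theta_r(Z)$ whenever $B\subset Z'\subset Z$.

*Proof:* The set $G=\{\theta\in\Theta:\theta\prec\theta_r(Z)\}$ is convex. We prove by induction on $j$ that, if every point of $G$ violates at least $j$ members of a finite family $Y$, then the same holds for a subfamily of size at most $n+\dots+n^j$.

For $j=1$, the convex sets $G$ and $\{\theta\in\Theta:f(\theta,q)\le0\}$, $q\in Y$, have empty intersection. By Helly's theorem, so do at most $n+1$ of them. One of these is $G$, since all the others contain $\theta^\circ$. This gives a subfamily $B_0$ of size at most $n$.

Suppose now that every point of $G$ violates at least $j+1$ members of $Y$, and choose $B_0$ as above. For each $q\in B_0$, the induction hypothesis applied to $Y\setminus\{q\}$ gives a subfamily $B_q$. Every point of $G$ violates some $q\in B_0$ and at least $j$ members of $B_q$. So $B_0\cup\bigcup_qB_q$ has the required property and size.

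Taking $Y=Z$ and $j=r+1$ proves the lemma. ∎

**Lemma 4.**

(a) Let $Z'$ be a random subfamily of $Z$ that, given $Z$, omits each member with probability at most $\eta$. Then $\Pr\{\theta_r(Z')\ne\theta_r(Z)\}\le b\eta$.

(b) For nested i.i.d. samples of sizes $N<N'$, we have $\Pr\{\hat\theta_{N,r}\ne\hat\theta_{N',r}\}\le b(N'-N)/N'$.

(c) $\mathbb E\,V(\hat\theta_{N,r})\le(b+r)/(N+1)$.

*Proof:* Part (a) is a union bound over $B$. Part (b) follows because, by exchangeability, the smaller sample may be taken to be a uniformly random subfamily.

For (c), let $Z$ consist of $N+1$ samples. If $\theta_r(Z\setminus\{q\})$ violates $q$, then either $q\in B$, or $q$ is one of the at most $r$ members violated by $\theta_r(Z)$. So at most $b+r$ members have this property. By exchangeability, each has it with probability $\mathbb E\,V(\hat\theta_{N,r})$. ∎

The next lemma shows that the Rosenblatt transform [15] is definable.

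**Lemma 5.** Let $h(a,q)\ge0$ be subanalytic, with $m(a)=\int h(a,q)\,dq<\infty$. There is a definable map $T(a,u)$, $u\in(0,1)^{n_q}$, such that $T(a,u)$ has density $h(a,\cdot)/m(a)$ whenever $m(a)>0$ and $u$ is uniform.

*Proof:* For $i=1,\dots,n_q$, let

$$H_i(t)=\int h(a,q)\mathbf 1\{q_i\le t\}\,dq_i\cdots dq_{n_q},$$

and let $H_i(\infty)$ be the same integral without the indicator. By Lemma 2, these are definable functions of $(a,q_1,\dots,q_{i-1},t)$ on the definable sets where they are finite.

Define the coordinates of $T(a,u)$ successively by

$$q_i=\inf\{t:H_i(t)\ge u_iH_i(\infty)\}\quad\text{if }0<H_i(\infty)<\infty,$$

and by $q_i=0$ otherwise. This map is definable. The ratio $H_i(t)/H_i(\infty)$ is the conditional distribution function of the $i$th coordinate given the preceding ones. By induction on $i$, the exceptional case has probability zero and $(q_1,\dots,q_i)$ has the correct marginal law. ∎

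We now prove the theorem. In Steps 1–3, $\rho$ is itself subanalytic, so $V$ is definable by Lemma 2. For $\lambda>0$, let $Z_\lambda$ be a Poisson process with intensity $\lambda\rho$, that is, an i.i.d. sample of independent Poisson($\lambda$) size.

**Step 1: Localization.** Fix $L>0$ and put

$$\Theta_\lambda=\{\theta\in\Theta:\lambda V(\theta)\le L\}.$$

By Fatou's lemma $V$ is lower semicontinuous, so $\Theta_\lambda$ is compact. It contains $\theta^\circ$. Since $\mathbb E\,(|Z_\lambda|+1)^{-1}\le1/\lambda$, Lemma 4(c) and Markov's inequality give

$$\Pr\{\theta_r(Z_\lambda)\notin\Theta_\lambda\}\le(b+r)/L.\tag{6}$$

For a finite family $Y$, let $\psi_\lambda(Y)$ be the least point of $\Theta_\lambda$ that violates at most $r$ members of $Y$. It exists because these points form a nonempty compact set. Starting from $Y_0=\emptyset$, define for $j=1,\dots,b+1$

$$\vartheta_j=\psi_\lambda(Y_{j-1}),\qquad U_j=W(\vartheta_j)\setminus\bigcup_{i<j}W(\vartheta_i),\qquad Y_j=Y_{j-1}\cup(Z_\lambda\cap U_j).\tag{7}$$

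Thus $Y_j$ consists of all members of $Z_\lambda$ violated by at least one of $\vartheta_1,\dots,\vartheta_j$. We claim that

$$\theta_r(Z_\lambda)\in\Theta_\lambda\quad\Longrightarrow\quad\vartheta_{b+1}=\theta_r(Z_\lambda).\tag{8}$$

The argument is that of Clarkson [11], with the deterministic chance constraint $\theta\in\Theta_\lambda$ in place of his random subsample.

Write $\theta^*=\theta_r(Z_\lambda)$ and suppose $\theta^*\in\Theta_\lambda$. Then $\theta^*$ is admissible in every minimization in (7). The families $Y_j$ increase, so

$$\vartheta_1\preceq\dots\preceq\vartheta_{b+1}\preceq\theta^*.$$

Let $B\subset Z_\lambda$ be given by Lemma 3. If $\vartheta_j\prec\theta^*$, then $\vartheta_j$ violates at least $r+1$ members of $B$ but at most $r$ members of $Y_{j-1}$. Hence $|B\cap Y_j|>|B\cap Y_{j-1}|$. This cannot hold for all $b+1$ indices, which proves (8).

**Step 2: A coupling of all intensities.** Given $Y_1,\dots,Y_{j-1}$, the restriction of $Z_\lambda$ to the complement of $U_1\cup\dots\cup U_{j-1}$ is Poisson with intensity $\lambda\rho$ on that complement. This follows by induction on $j$. Indeed, $U_j$ is a subset of that complement determined by the conditioning, and the restrictions of a Poisson process to disjoint sets are independent. In particular, $Z_\lambda\cap U_j$ is conditionally Poisson with intensity $\lambda\rho\mathbf 1_{U_j}$.

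Regard $a=(\vartheta_1,\dots,\vartheta_j)\in\Theta^j$ as a free parameter. The function

$$h_j(a,q)=\rho(q)\,\mathbf 1\{f(\vartheta_j,q)>0\}\prod_{i<j}\mathbf 1\{f(\vartheta_i,q)\le0\}$$

is subanalytic. Let $m_j(a)$ be its integral over $q$, and let $T_j(a,u)$ be the map of Lemma 5. Both are definable.

For each $j\le b$, take the arrival times $0<\tau_{j,1}<\tau_{j,2}<\cdots$ of a unit-rate Poisson process, together with uniform vectors $u_{j,1},u_{j,2},\dots$. Take these processes and vectors independent, and denote the whole collection by $\omega$. Run (7) with $Z_\lambda\cap U_j$ replaced by

$$\{\,T_j(a,u_{j,i})\ :\ \tau_{j,i}\le\lambda m_j(a)\,\},\tag{9}$$

and call the final point $\tilde\vartheta(\lambda,\omega)$. Given the earlier stages, (9) is Poisson with intensity $\lambda\rho\mathbf 1_{U_j}$. So, for each $\lambda$, the point $\tilde\vartheta(\lambda,\omega)$ has the same law as $\vartheta_{b+1}$.

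**Step 3: Absence of oscillation.** At every stage,

$$\lambda m_j(a)\le\lambda V(\vartheta_j)\le L.$$

Therefore (9) uses only pairs $(\tau_{j,i},u_{j,i})$ with $\tau_{j,i}\le L$. For almost every $\omega$ there are finitely many such pairs, and they do not depend on $\lambda$.

Fix such an $\omega$ and treat these pairs as real constants. For each length $\ell$, the map $(\lambda,y_1,\dots,y_\ell)\mapsto\psi_\lambda(\{y_1,\dots,y_\ell\})$ is definable, since being the least admissible point is expressed by a finite formula in $\Theta$, $f$ and $V$. Only finitely many lengths occur, and definable inequalities select among them. By induction over the stages, $\lambda\mapsto\tilde\vartheta(\lambda,\omega)$ is definable. The same reasoning with the pairs as variables shows that it is measurable in $\omega$.

By Lemma 1, the set $\{\lambda:(\lambda,\tilde\vartheta(\lambda,\omega))\in D\}$ is a finite union of points and intervals. Its indicator is therefore constant for all large $\lambda$. By dominated convergence, $\Pr\{(\lambda,\vartheta_{b+1})\in D\}$ has a limit as $\lambda\to\infty$.

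By (6) and (8), this probability differs from

$$P(\lambda)\doteq\Pr\{(\lambda,\theta_r(Z_\lambda))\in D\}$$

by at most $(b+r)/L$, for every $\lambda$. Since $L$ is arbitrary, $P(\lambda)$ converges.

**Step 4: General densities and fixed sample sizes.** Now let $\rho$ be as in Assumption 2, and put $\kappa=\int\rho_\eta$. Retain each point $q$ of $Z_\lambda$ independently with probability $\rho_\eta(q)/\rho(q)$. The retained process $Z'$ is Poisson with intensity $(\kappa\lambda)(\rho_\eta/\kappa)$.

Apply Step 3 to the density $\rho_\eta/\kappa$ and the set $\{(\kappa\lambda,\theta):(\lambda,\theta)\in D\}$. It shows that $\Pr\{(\lambda,\theta_r(Z'))\in D\}$ converges. By Lemma 4(a), this probability is within $b\eta$ of $P(\lambda)$. Since $\eta$ is arbitrary, $P(\lambda)$ converges.

If $N'$ is Poisson with mean $N$, Lemma 4(b) gives

$$\big|\Pr\{(N,\hat\theta_{N,r})\in D\}-P(N)\big|\le\frac{b\,\mathbb E|N'-N|}N\le\frac b{\sqrt N}.$$

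This proves part 1.

**Step 5: The rescaled violation.** The function $V_\eta(\theta)=\int_{W(\theta)}\rho_\eta$ is definable. By part 1, $\Pr\{NV_\eta(\hat\theta_{N,r})\le x\}$ converges for every $x$. Lemma 4(c) gives tightness, so $NV_\eta(\hat\theta_{N,r})$ converges in distribution. It also gives

$$\mathbb E\big|NV(\hat\theta_{N,r})-NV_\eta(\hat\theta_{N,r})\big|\le\eta(b+r).$$

As $\eta$ is arbitrary, the expectation of every bounded Lipschitz function of $NV(\hat\theta_{N,r})$ converges. With tightness, this yields the limit $X_r$.

Finally, fix $\eta>0$ and let $N'=\lceil(1+\eta)N\rceil$. By Lemma 4(b), the laws of $N'V(\hat\theta_{N',r})$ and $N'V(\hat\theta_{N,r})$ are within total variation distance $b\eta$ for large $N$. This bound passes to their weak limits, the laws of $X_r$ and $(1+\eta)X_r$. Hence

$$\Pr\{X_r=(1+\eta)x\}\ge\Pr\{X_r=x\}-b\eta .$$

An atom at some $x>0$ would thus produce uncountably many atoms, which is impossible. ∎

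## Appendix B: Proof of Theorem 2

The left side of (2) is nonincreasing in $N$. At $N=\lfloor x/\varepsilon\rfloor$ it converges to the Poisson expression in (3) with $x$ in place of $\nu$, which is continuous and strictly decreasing in $x$. Therefore $\varepsilon N_k\to\nu_k$. By Theorem 1, the violation $V_k=V(\hat\theta_{N_k,r_k})$ satisfies $V_k/\varepsilon\to X_{r_k}/\nu_k$ in distribution.

Different iterations use independent samples. It thus suffices to show that the probability of passing test $k$ tends to $p_k$.

For Algorithm 1, this probability is $\mathbb E(1-V_k)^{M_k}$. Since $\varepsilon M_k\to\mu_k$, it tends to $\mathbb E\,e^{-\mu_kX_0/\nu_k}$.

For Algorithm 2, both $\beta_v$ and $\varepsilon M_k$ tend to infinity. By Lemma 4(c), the empirical violation $\hat V_k$ satisfies

$$\mathbb E\Big(\frac{\hat V_k-V_k}\varepsilon\Big)^2\le\frac{\mathbb E\,V_k}{\varepsilon^2M_k}\to0 .$$

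So $\hat V_k/\varepsilon\to X_{r_k}/\nu_k$ in distribution. The test threshold divided by $\varepsilon$ tends to $1$, and $X_{r_k}$ has no atom at $\nu_k$. The probability of passing therefore tends to $\Pr\{X_{r_k}\le\nu_k\}$. ∎

## Appendix C: Proof of Theorem 3

Every support constraint belongs to the family $B$ of Lemma 3 with $r=0$, so $s_N\le n$. We use the identity [8, Theorem 4.1 and Proposition 5.2]

$$\mathbb E\big[(1-V(\hat\theta_N))^M\mathbf 1\{s_N=s\}\big]=\frac{\binom Ns}{\binom{N+M}s}\Pr\{s_{N+M}=s\}.\tag{10}$$

It requires nondegeneracy but not Assumption 2. It holds because $\hat\theta_N$ satisfies $M$ further samples exactly when all support constraints of the enlarged sample lie among the first $N$, in which case the two support sets coincide.

*Part 1.* Fix $z\in(0,1)$, put $N=\lfloor zN'\rfloor$ and $M=N'-N$, and sum (10) over $s$. As $N'\to\infty$, the ratio of binomial coefficients tends to $z^s$. Theorem 1 then gives

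$$\sum_{s=0}^n\Pr\{s_{N'}=s\}\,z^s\to\mathbb E\,e^{-(1/z-1)X_0}.$$

Polynomials of degree at most $n$ that converge at $n+1$ distinct points have convergent coefficients. This gives the limits $\pi_s$. Setting $z=1/(1+t)$ gives the Laplace transform, and (5) follows from Theorem 2.

*Part 2.* Take $M=\lfloor tN\rfloor$ in (10). By part 1 and tightness of $NV(\hat\theta_N)$,

$$\mathbb E\big[e^{-tNV(\hat\theta_N)}\mid s_N=s\big]\to(1+t)^{-s}.$$

The conditional law of $NV(\hat\theta_N)$ therefore tends to Gamma$(s,1)$. The binomial sum in the statement is the tail at $\varepsilon$ of a Beta$(s,N-s+1)$ variable, and $N$ times that variable has the same limit. As the limit is continuous, both distribution functions converge uniformly.

*Part 3.* By nondegeneracy, $\Pr\{s_N=0\}=(1-V(\theta_0(\emptyset)))^N$. Hence $\pi_0\in\{0,1\}$, and $\pi_0=1$ is attained by a constraint that is never violated. For $n=1$, maximizing $\theta_1\in[0,1]$ subject to $\theta_1\le q_1$ gives $\pi_1=1$.

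Let $n\ge2$, let $\pi$ be any distribution on $\{1,\dots,n\}$, and put $t_i=\sum_{s\ge i}\pi_s$. Minimize

$$-\theta_1-\theta_2+\frac1n\sum_{i\ge3}\theta_i\quad\text{over}\quad\Theta=\{\theta\in[0,1]^n:(1-t_2)\theta_2\le t_2\theta_1\},$$

subject to

$$\theta_1\le q_1,\qquad\theta_2\le q_2,\qquad\theta_i\ge t_i\theta_1-(1-t_i)\theta_2-q_i^2\quad(i\ge3),$$

with $q$ uniform on $[0,1]^n$. The origin is feasible for every $q$.

Let $m_i$ be the least sampled value of $q_i$, with $m_i=1$ for the empty sample. After minimizing over $\theta_3,\dots,\theta_n$, the cost is strictly decreasing in both $\theta_1$ and $\theta_2$. The unique solution is therefore

$$\theta_1=m_1,\qquad\theta_2=\min\Big\{m_2,\frac{t_2m_1}{1-t_2}\Big\},\qquad\theta_i=\big(t_i\theta_1-(1-t_i)\theta_2-m_i^2\big)^+,$$

where the fraction is $+\infty$ if $t_2=1$.

Put $R=m_2/(m_1+m_2)$. Let $I$ contain the index $1$, the index $2$ if $R<t_2$, and each $i\ge3$ with $\theta_i>0$. Almost surely, increasing some of the $m_i$ changes the solution exactly when one of their indices lies in $I$. To see this, consider the smallest such index in the formulas above. So the support constraints are the samples attaining $m_i$ for $i\in I$, and the problem is nondegenerate.

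Since $t_i\le t_2$, an index $i\ge3$ belongs to $I$ exactly when $t_i-R>m_i^2/(m_1+m_2)$. The variables $Nm_i$ tend to independent exponentials. Hence $R$ tends to a uniform variable, and $m_i^2/(m_1+m_2)\to0$ in probability. With probability tending to one, the $n$ minima are attained by distinct samples and

$$s_N=1+\sum_{i=2}^n\mathbf 1\{R<t_i\}.$$

Thus $\Pr\{s_N\ge i\}\to t_i$, as required. ∎

## Appendix D: Proof of Theorem 4

The scenario solution is the vector of coordinatewise minima. For any density, the problem is nondegenerate and $s_N$ counts the samples attaining at least one minimum.

Let $y_0,\dots,y_n$ be i.i.d. with a $C^\infty$ density compactly supported in $(0,1)$. To generate $q$, independently choose a level $j\ge1$ with probability $w_j$ proportional to $2^{-j^2}$. Then put $q_i=2^{-j}(1+\xi_i)$, where

$$\xi_i=\begin{cases}y_i,&j\text{ odd},\\(1-2^{-j})y_0+2^{-j}y_i,&j\text{ even}.\end{cases}$$

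The density at level $j$ is smooth, and its derivatives of order $\ell$ are $O(4^{j(n+\ell)})$. For even $j$ this is seen by conditioning on $y_0$. Since $\sum_jw_j4^{j(n+\ell)}<\infty$ for every $\ell$, the mixture has a $C^\infty$ density. Level $j$ is supported in $(2^{-j},2^{1-j})^n$, so all minima are attained at the highest level sampled.

Let $j\to\infty$, with sample size asymptotic to $A\,j/w_j$ for a constant $A>0$. The expected number of samples at levels above $j$ is $O(j4^{-j})$. With probability tending to one there are none, and level $j$ contains between $Aj/2$ and $2Aj$ samples.

For odd $j$, the samples attaining the $n$ minima are independent and uniform among those at level $j$. They are distinct with probability tending to one, so the support count tends to $n$.

For even $j$, with probability $1-O(j^22^{-j})$ all values of $y_0$ at level $j$ are more than $2^{1-j}$ apart. All coordinates then order these samples in the same way, so the support count tends to $1$.

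Finally, take $\varepsilon=w_j/j$ in Algorithm 1, so that $N_1+M_1\sim(\nu_1+\mu_1)j/w_j$. Summing (10) over $s$ gives

$$\Pr\{K=1\}=\sum_{s=0}^n\Pr\{s_{N_1+M_1}=s\}\,z^s+o(1).$$

This tends to $z^n$ along odd $j$ and to $z$ along even $j$. ∎
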